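# Electricity Pooling Markets with Inelastic Demand and an Unknown Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rasouli and Teneketzis designed a pooling market whose non-trivial Nash equilibria are efficient, individually rational, budget balanced and price efficient. Those equilibria require every producer to know the market price. We remove this requirement.

We consider $N\ge2$ producers with strictly convex, continuously differentiable costs, under linear network constraints. Each producer knows its own cost and has arbitrary information about its rivals. Costs lie in a compact set, and the producers' priors have the same null sets.

We construct one deterministic mechanism that does not depend on the priors or on who knows what. A Bayes–Nash equilibrium always exists. Every equilibrium gives exactly the least-cost dispatch, and is ex post individually rational and budget balanced. Under a nondegeneracy condition (on a single bus, at least two marginal producers), every equilibrium pays exactly marginal-cost prices if each producer has one rival who knows its cost, its price, or its efficient output. Under the same condition, markups are bounded by the rivals' uncertainty about the price, plus an arbitrarily small constant. We prove matching converses for single-period markets with a common prior and independent additive cost shocks. The messages are infinite-dimensional, and the outcome function is discontinuous.

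## I. Introduction

### A. Motivation

When demand does not respond to price, even a small producer can have market power. Rasouli and Teneketzis [1] addressed this problem for $N>3$ producers on a single bus. In their mechanism each producer proposes an output and a price, and is paid the price proposed by its neighbor. Apart from an equilibrium with no production, every Nash equilibrium gives the least-cost dispatch at marginal-cost prices.

At such an equilibrium every producer announces the clearing price, which depends on all the private costs. If producers are uncertain about their rivals' costs, they generally cannot do so, and the mechanism may have no efficient equilibrium (Appendix C). Three lines of research bear on this difficulty.

*Nash implementation.* Competitive allocations can be implemented without unwanted equilibria [2]. Later mechanisms accommodate electricity networks [3], general linear constraints [4], and convergent learning [5], [6]. They retain the complete-information equilibrium concept.

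*Bayesian implementation.* Full implementation under asymmetric information is studied in [7]–[9], often under the condition that no agent's information is exclusive. These mechanisms are built for a given information structure. Ollár and Penta [10] require only that the designer know certain restrictions on beliefs.

*Mechanisms that use no prior.* Vickrey–Clarke–Groves (VCG) mechanisms [11] have an efficient equilibrium under any beliefs. They can also have inefficient equilibria, as noted for a power-network version in [12]. They do not generally pay marginal-cost prices, and the Clarke payment is undefined for a producer without whom demand cannot be met. Full implementation for all priors is very restrictive when the entire outcome must be a function of costs [13]. Robust virtual implementation [14] settles for an approximation by lotteries.

We ask whether an independent system operator (ISO) that does not know the producers' beliefs can obtain exact efficiency in every equilibrium, together with marginal-cost prices when the producers know enough about one another.

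### B. Contributions of the paper

We consider the four features of [1]: **(F1)** individual rationality, **(F2)** budget balance, **(F3)** price efficiency, and **(F4)** optimal dispatch. Under the assumptions of Section II, one mechanism has the following properties.

1. For every information structure an equilibrium exists, and every equilibrium satisfies (F1), (F2) and (F4) exactly. This covers mixed and correlated equilibria, $N\ge2$, several periods, and linear transmission constraints.
2. Under complete information, every pure Nash equilibrium also satisfies (F3). This recovers the guarantees of [1] without the zero-production equilibrium.
3. Under a nondegeneracy condition, every equilibrium satisfies (F3) as soon as each producer has one informed rival. The ISO need not know which rival it is. Without an informed rival, the markup is bounded in terms of the prices that no rival can rule out.
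4. In a nondegenerate single-period market with a common prior, suppose a producer alone observes an independent additive shock to its marginal cost. Its expected markup is then within an arbitrary $\varepsilon$ of the least possible in any efficient equilibrium, of any mechanism, that pays it at least the marginal-cost price.

To our knowledge, no earlier mechanism that is independent of the information structure achieves item 1 or item 3. Item 2 by itself is of a known kind [2], [4].

We borrow several ingredients. A payment schedule set by rivals is the principle of [1], [2]. Choosing the constant in a Groves payment from a set of possible types is the weakest-type idea of Krishna and Perry [15] and of Balcan, Prasad and Sandholm [16], where the designer is given that set or a prediction of it. Agents are asked for their beliefs about one another in [17]–[19], and [19] studies graphs of who knows about whom. Quadratic bets on an alarm, and on other agents' bets, appear in [20], [21]. Our lower bounds use the standard envelope argument [22].

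The new step is to combine a chain of forecasts with a schedule formed from the envelope of possible bids. This eliminates all inefficient equilibria without randomizing the dispatch.

### C. Organization

Section II gives the model, Section III the objective, and Section IV the centralized problem. Section V specifies and interprets the mechanism and states its properties. Section VI concludes. Appendix A contains preliminary facts, Appendix B the proofs, and Appendix C an example.

## II. The Model

The market consists of an ISO, consumers, and producers $I=\{1,\dots,N\}$. We identify index $0$ with index $N$ and assume the following.

**(A1)** $N\ge2$. Producer $i$'s output $e_i$ over $L\ge1$ periods lies in a compact convex polytope $X_i\subset\mathbb R^L$ that contains $0$ and has nonempty interior.

**(A2)** The output profiles that serve the inelastic demand and respect the network form a closed convex polyhedron $Y\subset\mathbb R^{NL}$. The feasible set $E=Y\cap\prod_iX_i$ is nonempty. The ISO knows $Y$ and the $X_i$.

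**(A3)** Producer $i$ has utility $u_i=t_i-C_i(e_i)$, where $t_i$ is the payment it receives. Its cost $C_i$ belongs to the space $\mathcal C_i$ of strictly convex $C^1$ functions on $X_i$ that vanish at $0$. The distance on $\mathcal C_i$ is $\max_{X_i}|\nabla C_i-\nabla\tilde C_i|$. Write $\mathcal C=\prod_i\mathcal C_i$.

**(A4)** An *information structure* consists of a complete probability space $(\Omega,\mathcal F,P)$ and, for each $i$:

- a sub-$\sigma$-field $\mathcal F_i$, describing what producer $i$ knows;
- a prior $P_i$ with the same null sets as $P$;
- an $\mathcal F_i$-measurable cost $C_i$.

The law of $C=(C_i)_{i\in I}$ has compact support $\Theta\subset\mathcal C$. The ISO knows none of these objects.

**(A5)** Consumers are non-strategic and pay $\sum_it_i$.

The *single-bus market* of [1] has $L=1$, $X_i=[0,x_i]$ and $Y=\{z:\sum_iz_i=D_0\}$. Assumptions (A1)–(A2) also allow DC power-flow limits and ramping constraints. Assumption (A4) covers every finite common-prior type space, as well as continuous signals with arbitrary correlation.

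A strategy of producer $i$ is an $\mathcal F_i$-measurable choice of message. A profile is an *equilibrium* if each $u_i$ is $P_i$-integrable and no producer has a strategy whose expected utility is defined and strictly larger. Mixed and correlated equilibria are included by adding payoff-irrelevant signals to the structure. When $\Omega$ is one point, equilibria are the pure Nash equilibria considered in [1].

We write $\mathbb E_i$ for expectation under $P_i$. Conditional laws given $\mathcal F_i$ are also taken under $P_i$.

## III. Objective and Method of Approach

Since demand is fixed, the ISO seeks to minimize total cost. It must use one mechanism for all information structures. We seek equilibria that have the following features almost surely (a.s.).

- **(F1)** $u_i\ge0$ for every $i$.
- **(F2)** The payments of all participants sum to zero.
- **(F3)** $t_i=q_i\cdot e_i$ for every $i$, where $q$ supports $e$ at the true costs, as defined in Section IV.
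- **(F4)** $e$ minimizes the true total cost over $E$.

We first describe the centralized solution and its prices. We then elicit from each producer's rivals the bids that it might submit, and build its payment schedule from those bids.

## IV. The Centralized Problem

For $B\in\mathcal C$, let
$$V(B)=\min_{z\in E}\sum_iB_i(z_i).$$
The minimizer $e^*(B)$ is unique, and $V$ and $e^*$ are continuous. Let $s(B_i,q_i)$ be the unique maximizer of $q_i\cdot x-B_i(x)$ over $X_i$. It is also continuous.

A vector $q\in\mathbb R^{NL}$ *supports* $z\in E$ at $B$ if
$$z_i=s(B_i,q_i)\quad\text{for every }i,\tag{1}$$
$$q\cdot z\le q\cdot z'\quad\text{for every }z'\in Y.\tag{2}$$
These are the Karush–Kuhn–Tucker conditions. The constraints are linear, so $z$ is supported if and only if $z=e^*(B)$. On a single bus the $q_i$ equal a common clearing price. On a network they are locational marginal prices.

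Let $p^*(B)$ be the supporting vector of least Euclidean norm. Without an argument, $e^*$ and $p^*$ mean $e^*(C)$ and $p^*(C)$. We call $t_i-p_i^*\cdot e_i^*$ the *markup* of producer $i$, and define
$$g_i(B)=p_i^*(B)\cdot e_i^*(B)+\sum_{l\ne i}B_l(e_l^*(B)).$$
Thus $g_i(B)-V(B)\ge0$ is producer $i$'s competitive profit at $B$.

Some results on payments need the following nondegeneracy condition, in which $\mathcal N$ denotes a normal cone.

**Definition IV.1.** A dispatch $z\in E$ is *contested* if, for every $i$, the only $v\in\operatorname{span}\mathcal N_Y(z)$ with $v_l\in\operatorname{span}\mathcal N_{X_l}(z_l)$ for all $l\ne i$ is $v=0$. An information structure is *contested* if $e^*(C')$ is contested for every $C'\in\Theta$.

At a contested dispatch, the marginal costs of any $N-1$ producers determine the prices. On a single bus, the condition says exactly that at least two producers operate strictly between zero and capacity.

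## V. The Mechanism for an Unknown Information Structure

### A. Specification of the Mechanism

Fix $\varepsilon>0$. For a Polish space $W$, let $\mathcal K(W)$ be the space of its nonempty compact subsets, with the Hausdorff metric. Define successively, for $i=N,N-1,\dots,1$,
$$W_i=\mathcal C_{-i}\times\prod_{j>i}\mathcal K(W_j).$$

**Message space.** Producer $i$ sends $m_i=(B_i,\mu_i,\hat e_i,y_i)$, consisting of:

- a cost bid $B_i\in\mathcal C_i$;
- a forecast $\mu_i$, which is a probability measure on $W_i$ with compact support $S_i$;
- a continuous self-schedule $\hat e_i:\mathbb R^L\to X_i$;
- a bet $y_i\in[0,1]$.

For any bid profile $B'$, put $w_i(B')=(B'_{-i},S_{i+1},\dots,S_N)\in W_i$. The forecast $\mu_i$ is a prediction of $w_i(B)$.

Fix a countable base $O_{i,1},O_{i,2},\dots$ of $W_i$ that is closed under finite intersections. Forecasts are scored with the quadratic (Brier) loss
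$$\ell_i(\mu,w)=\sum_{n\ge1}2^{-n}\big(\mu(O_{i,n})-\mathbf 1\{w\in O_{i,n}\}\big)^2\in[0,1].$$

**Allocation space.** Producer $i$ receives a pair $(e_i,t_i)\in X_i\times\mathbb R$.

**Outcome function.** Call $B_i'\in\mathcal C_i$ a *candidate* for producer $i$ if the profile $B'=(B_i',B_{-i})$ satisfies both of the following conditions.

- For every $j\ne i$, $B'_{-j}$ lies in the projection of $S_j$ on $\mathcal C_{-j}$.
- If $i<N$, then $w_{i+1}(B')\in S_{i+1}$.

The set $\Phi_i$ of candidates is compact. Define
$$K_i=\{p_i^*(B_i',B_{-i}):B_i'\in\Phi_i\},\qquad h_i=\sup_{B_i'\in\Phi_i}g_i(B_i',B_{-i}),$$
$$T_i(x)=h_i+\min_{B_i'\in\Phi_i}\big[B_i'(x)-V(B_i',B_{-i})\big],\qquad x\in X_i.\tag{3}$$
If $\Phi_i$ is empty, set $T_i=0$. Otherwise $h_i$ is finite by Lemma A.1. The function $T_i$ is continuous. None of $\Phi_i$, $K_i$, $T_i$ and $w_i(B)$ depends on $m_i$.

Producer $i$ is treated in one of two modes. The mode determines its output $e_i$, an energy payment $t_{i,1}$, and an alarm $a_i$.

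*Posted-price mode.* If $y_{i-1}=0$ and $K_i$ is a singleton $\{q_i\}$, set
$$e_i=\hat e_i(q_i),\qquad t_{i,1}=q_i\cdot e_i,$$
$$a_i=\min\{1,\ |q_i-p_i^*(B)|+|e_i-e_i^*(B)|\}.$$

*Schedule mode.* Otherwise $e_i$ is a maximizer of $T_i-B_i$ over $X_i$. We take $e_i=e_i^*(B)$ if $B_i\in\Phi_i$, which is a maximizer by Lemma A.3. If $B_i\notin\Phi_i$, we take the lexicographically least maximizer. Set $t_{i,1}=T_i(e_i)$. Set $a_i=0$ if $K_i$ is a singleton, and $a_i=1$ otherwise.

In both modes, put $Z_i=(y_{i-1}+a_i)/2$ and pay $t_i=t_{i,1}+t_{i,2}$, where
$$t_{i,2}=\frac\varepsilon2\Big[\mathbf 1\{y_{i-1}>0\}\big(2-\ell_i(\mu_i,w_i(B))\big)-(y_i-Z_i)^2\Big].\tag{4}$$

### B. Interpretation of the Mechanism

At an output to which some candidate would be dispatched, $T_i$ is a Groves payment. Elsewhere it is as high as it can be without tempting any candidate to move. If the producer's true cost makes a small move cheaper than it is for every candidate dispatched at that output, the producer will make the move. The constant $h_i$ is the smallest one that pays every candidate at least its competitive revenue.

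It is not enough to test producers one at a time, because a better dispatch changes several outputs together. For this reason producer $i$ also forecasts the supports reported by later producers. The proof can then replace the bids one after another while keeping the profile possible in the eyes of the next producer.

The bets switch the forecast rewards on and off. In equilibrium, one positive bet forces the next bet to be positive, so all producers are rewarded for forecasting together. If every $K_i$ is a singleton, the factor $1/2$ in $Z_i$ forces all bets to zero, and only the linear energy payments remain.

### C. Properties of the Mechanism

Assumptions (A1)–(A5) hold throughout. All proofs are in Appendix B.

**Theorem V.1 (Existence).** Every information structure has an equilibrium with $B=C$.

**Theorem V.2 (Feasibility).** In every equilibrium, $e=e^*(B)\in E$ a.s.

**Lemma V.1.** In every equilibrium, the events $\{y_i>0\}$ all equal one event $A$, up to null sets. Moreover:

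(a) A.s. off $A$, we have $e=e^*(B)$ and $t_i=p_i^*(B)\cdot e_i$ for all $i$, and $p^*(B)$ supports $e$ at $C$.

(b) A.s. on $A$, for every $i$, the forecast $\mu_i$ is the conditional law of $w_i(B)$ given $\mathcal F_i$. Also $w_i(B)\in S_i$, $B_i\in\Phi_i$, the output $e_i=e_i^*(B)$ maximizes $T_i-C_i$, and $0\le t_{i,2}\le\varepsilon$.

(c) If every $K_i$ is a singleton a.s. on $A$, then $P(A)=0$.

The next theorem is our main result. It needs no nondegeneracy condition.

**Theorem V.3 (Optimal dispatch).** For every information structure and every equilibrium, $e=e^*(C)$ a.s.

**Theorem V.4 (Individual rationality).** In every equilibrium, $u_i\ge0$ a.s. for every $i$.

**Theorem V.5 (Budget balance).** Payments sum to zero at every message profile.

To describe prices, let $G_j$ be the support of the conditional law of $(p^*,e^*)$ given $\mathcal F_j$, and let
$$Q_i=\Big\{q_i:(q,z)\in\bigcap_{j\ne i}G_j\Big\}.$$
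These are producer $i$'s prices at the competitive outcomes that none of its rivals can rule out. The set $Q_i$ depends only on the information structure, and it contains $p_i^*$ a.s.

**Theorem V.6 (Price efficiency).**

(a) If $\Omega$ is one point, every equilibrium satisfies (F3).

(b) If the information structure is contested, then in every equilibrium, a.s.,
$$0\le t_i-p_i^*\cdot e_i^*\le\max_{q_i\in Q_i}(q_i-p_i^*)\cdot e_i^*+\varepsilon.\tag{5}$$
If in addition every $Q_i$ is a.s. a singleton, then $t_i=p_i^*\cdot e_i^*$ a.s. for all $i$.

Say that producer $j$ *knows* a variable *within $\delta$* if the support of its conditional law given $\mathcal F_j$ has diameter at most $\delta$. For $\delta=0$ we say that $j$ *knows* it.

**Theorem V.7 (One informed rival).** Let the information structure be contested.

(a) Suppose that a.s. every producer $i$ has a rival who knows $C_i$, $p_i^*$ or $e_i^*$. The rival may depend on the state. Then every equilibrium satisfies (F1)–(F4).

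(b) Consider the event that some rival of $i$ knows $p_i^*$ within $\delta$ or, when $L=1$, knows $C_i$ within $\delta$. In every equilibrium, $i$'s markup is at most $\delta|e_i^*|+\varepsilon$ a.s. on this event.

We now compare the mechanism with all other mechanisms, including those tailored to the prior. Let $L=1$ and $X_i=[0,x_i]$, and let the prior be common. Say that producer $i$ has an *exclusive shock* if the following hold.

- $\Omega=[0,\Delta]\times\Omega'$ has a product prior, and the first coordinate $\theta$ has support $[0,\Delta]$, with $\Delta>0$.
- $C_i(x)=\bar C_i(x)+\theta x$ for a fixed $\bar C_i\in\mathcal C_i$.
- Producer $i$ observes $\theta$ and a signal on $\Omega'$. Its rivals observe only signals on $\Omega'$.

Let $C^r$ be the cost profile with $\theta$ replaced by $r$, and put $\rho_i=g_i(C^\Delta)-g_i(C^\theta)$.

**Theorem V.8 (Least markup).** Suppose the structure is contested and producer $i$ has an exclusive shock.

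(a) In every equilibrium of our mechanism, $i$'s markup is at most $\rho_i+\varepsilon$ a.s.

(b) In any equilibrium of any mechanism in which $e=e^*$ and $i$'s markup is nonnegative a.s., its expected markup is at least $\mathbb E\rho_i$.

**Corollary V.1.** On a single bus with a common prior, let $C_j(x)=\bar C_j(x)+\theta_jx$, where the $\theta_j$ are independent with supports $[0,\Delta_j]$, $\Delta_j>0$. Suppose all efficient outputs are interior throughout $\Theta$. Each producer observes its own shock and the shocks of a fixed set of rivals. Then some mechanism has an equilibrium satisfying (F1)–(F4) if and only if every shock is observed by at least one rival. In that case every equilibrium of our mechanism satisfies (F1)–(F4).

The last theorem shows that the contested condition cannot simply be dropped, and that a compact continuous mechanism cannot have our guarantees.

**Theorem V.9 (Limits).** Consider the single-bus market with $N=2$, $x_1=x_2=2$ and $D_0=1$. Suppose a mechanism has, for every common-prior information structure, a possibly mixed equilibrium satisfying (F1) and (F4).

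(a) For some commonly known costs with an uncontested efficient dispatch, it has a mixed equilibrium that violates (F3).

(b) If its message spaces are compact metric spaces and its outcome function is continuous, the same happens for some commonly known costs with a contested efficient dispatch.

## VI. Conclusion and Reflections

Within our model, what producers know about each other does not affect whether the least-cost dispatch can be fully implemented. It affects what they must be paid. In a contested market, one informed rival per producer removes all markups. In the setting of Corollary V.1, no mechanism can manage with less.

These guarantees have a cost. The mechanism of [1] uses two numbers per producer, while ours uses functions and nested forecasts. As in [1], feasibility is guaranteed only at equilibrium, and we provide no process that converges to equilibrium. Smaller message spaces for parametric costs, and resistance to collusion, are left open.

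## Appendix A. Optimality Conditions and Other Preliminaries

**Lemma A.1.** The map $p^*$ is Borel and bounded on compact sets. The correspondence of supporting vectors has a closed graph.

*Proof.* The graph is closed by (1), (2) and the continuity of $s$ and $e^*$. With $z=e^*(B)$ and $\gamma=(\nabla B_i(z_i))_i$, the supporting vectors form the set
$$\Big(\gamma+\prod_i\mathcal N_{X_i}(z_i)\Big)\cap\big(-\mathcal N_Y(z)\big).\tag{6}$$
Hoffman's theorem [23] bounds the distance from a point to a nonempty polyhedron $\{q:Mq\le b\}$ by a constant, depending only on $M$, times the point's constraint violation. Only finitely many pairs of cones occur in (6). Applying the theorem at the origin gives $|p^*(B)|\le\kappa|\gamma|$ for a fixed $\kappa$.

It follows that $|p^*|$ is lower semicontinuous. The graph of $p^*$ consists of the supporting pairs $(B,q)$ with $|q|\le|p^*(B)|$. This graph is Borel, so $p^*$ is Borel. ∎

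Call $(q,z)$ *competitive for $B_{-i}$* if $z\in E$, condition (2) holds, and $z_l=s(B_l,q_l)$ for all $l\ne i$.

**Lemma A.2.** Let $(q,z)$ be competitive for $B_{-i}$.

(a) The profile $z$ minimizes $q_i\cdot z_i'+\sum_{l\ne i}B_l(z_l')$ over $z'\in E$.

(b) If $(q',z')$ is also competitive for $B_{-i}$, then $(q_i-q_i')\cdot(z_i-z_i')\le0$. If in addition $z_i=z_i'$ and $z$ is contested, then $(q',z')=(q,z)$.

*Proof.* For (a), conditions (1) and (2) give
$$\sum_{l\ne i}[B_l(z_l')-B_l(z_l)]\ge\sum_{l\ne i}q_l\cdot(z_l'-z_l)\ge-q_i\cdot(z_i'-z_i).$$

For (b), condition (2) gives $\sum_l(q_l-q_l')\cdot(z_l-z_l')\le0$. For $l\ne i$, adding the two optimality inequalities in (1) gives
$$(q_l-q_l')\cdot(z_l-z_l')>0\quad\text{unless }z_l=z_l'.\tag{7}$$
This proves the inequality, and shows that $z_i=z_i'$ implies $z=z'$. In that case $q-q'\in\operatorname{span}\mathcal N_Y(z)$ and $q_l-q_l'\in\operatorname{span}\mathcal N_{X_l}(z_l)$ for $l\ne i$. Definition IV.1 gives $q=q'$. ∎

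In particular, the supporting vector of a contested dispatch is unique. By Lemma A.1, $p^*$ is therefore continuous on $\Theta$ when the structure is contested.

**Lemma A.3.** Suppose $B_i\in\Phi_i$, and let $e=e^*(B)$ and $p=p^*(B)$.

(a) The output $e_i$ maximizes $T_i-B_i$. A candidate $B_i'$ attains the minimum in (3) at $e_i$ if and only if $e^*(B_i',B_{-i})=e$.

(b) We have $T_i(0)\ge0$ and
$$0\le T_i(e_i)-p_i\cdot e_i=h_i-g_i(B)\le\sup_{q_i\in K_i}(q_i-p_i)\cdot e_i.$$

(c) Suppose $e_i$ also maximizes $T_i-C_i$. Then for every $x\in X_i$ there is $B_i'\in\Phi_i$ with
$$e^*(B_i',B_{-i})=e,\qquad\nabla B_i'(e_i)\cdot(x-e_i)\le\nabla C_i(e_i)\cdot(x-e_i).\tag{8}$$
Furthermore, $e^*(C_i,B_{-i})=e$.

*Proof.* (a) Since $e$ is feasible,
$$B_i'(e_i)-V(B_i',B_{-i})\ge-\sum_{l\ne i}B_l(e_l),$$
with equality exactly when $e^*(B_i',B_{-i})=e$. Equality holds for $B_i'=B_i$. Hence $T_i(e_i)=h_i-\sum_{l\ne i}B_l(e_l)$. Using the candidate $B_i$ in (3) gives $T_i-B_i\le h_i-V(B)$, with equality at $e_i$.

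(b) Since $g_i\ge V$, we have $T_i(0)=h_i-\max_{\Phi_i}V(\cdot,B_{-i})\ge0$. The identity follows from the formula for $T_i(e_i)$, and $h_i\ge g_i(B)$ because $B_i$ is a candidate. For $B'=(B_i',B_{-i})$, Lemma A.2(a) gives
$$g_i(B')\le g_i(B)+(p_i^*(B')-p_i)\cdot e_i.$$
Take the supremum over candidates.

(c) Put $x^n=e_i+(x-e_i)/n$, and let $B_i^n$ attain the minimum in (3) at $x^n$. Then
$$\begin{aligned}C_i(x^n)-C_i(e_i)&\ge T_i(x^n)-T_i(e_i)\\&\ge B_i^n(x^n)-B_i^n(e_i)\ge\tfrac1n\nabla B_i^n(e_i)\cdot(x-e_i).\end{aligned}$$
Along a subsequence, $B_i^n\to B_i'\in\Phi_i$. By continuity $B_i'$ attains the minimum at $e_i$, so (a) gives the first part of (8). Multiplying the display by $n$ and passing to the limit gives the second part. This step is Danskin's argument for differentiating a minimum.

Finally, let $z\in E$ and apply (8) with $x=z_i$. The first-order optimality of $e$ at $(B_i',B_{-i})$ gives
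$$\nabla C_i(e_i)\cdot(z_i-e_i)+\sum_{l\ne i}\nabla B_l(e_l)\cdot(z_l-e_l)\ge0.$$
Since $z$ is arbitrary, $e=e^*(C_i,B_{-i})$. ∎

**Measurability.** We use standard facts from [24]. The space $\mathcal C_i$ is a $G_\delta$ subset of a separable Banach space, so it and the $W_i$ are Polish. We give forecasts the weak topology and self-schedules the compact-open topology. The message spaces are then standard Borel, and $\mu_i\mapsto S_i$ is Borel.

The relation $B_i'\in\Phi_i$ is closed in the bids and supports, and has compact sections. Projections of Borel sets are universally measurable, so the outcome function is universally measurable. Since $\mathcal F$ is complete, outcomes are random variables. We assume the same measurability of the competing mechanisms in Theorems V.8–V.9 and Corollary V.1.

**Lemma A.4.** Let $\nu$ be the conditional law, given $\mathcal F_i$, of a Polish-valued variable $w$.

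(a) $w\in\operatorname{supp}\nu$ a.s.

(b) Let $\xi$ be Polish-valued and $\mathcal F_i$-measurable, let $A\in\mathcal F_i$, and let $H$ be closed. If $(\xi,w)\in H$ a.s. on $A$, then a.s. on $A$ we have $(\xi,w')\in H$ for every $w'\in\operatorname{supp}\nu$.

*Proof.* By disintegration, the event in (a) has conditional probability $\nu(\operatorname{supp}\nu)=1$. In (b), the closed set $\{w':(\xi,w')\in H\}$ has $\nu$-measure one a.s. on $A$, so it contains the support. ∎

## Appendix B. Proofs of the Results of Section V

We prove Lemma V.1 first, since the theorems use it.

**Proof of Lemma V.1.** The bet $y_i$ affects $u_i$ only through $(y_i-Z_i)^2$. Hence
$$y_i=\mathbb E_i[Z_i\mid\mathcal F_i]\quad\text{a.s.}\tag{9}$$
On $\{y_i=0\}$ we therefore have $Z_i=0$, and so $y_{i-1}=0$, a.s. The priors have the same null sets, so going around the cycle shows that the events $\{y_i>0\}$ agree a.s. In particular, each producer can confine a deviation to $A$ or to its complement.

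(a) Off $A$ we have $y_{i-1}=a_i=0$ a.s. Hence $K_i$ is a singleton, the posted-price mode applies, $q_i=p_i^*(B)$, $e_i=e_i^*(B)$, and $t_{i,2}=0$. Let
$$\Gamma=\max_{x\in X_i}[q_i\cdot x-C_i(x)]-[q_i\cdot e_i-C_i(e_i)]\ge0.$$
Off $A$, let producer $i$ replace $\hat e_i$ by $(1-\lambda)\hat e_i+\lambda s(C_i,\cdot)$, where $0<\lambda<1$. By concavity its energy profit rises by at least $\lambda\Gamma$. Its alarm is at most $\lambda\operatorname{diam}X_i$, so it loses at most $\varepsilon\lambda^2(\operatorname{diam}X_i)^2/8$ in (4).

For small $\lambda$ this deviation is profitable unless $\Gamma=0$ a.s. off $A$. Thus $e_i=s(C_i,p_i^*(B))$ for every $i$, which proves (a).

(b) On $A$ the schedule mode applies whatever producer $i$ sends, and $Z_i$ does not depend on $m_i$. Let $\nu_i$ be the conditional law of $w_i(B)$ given $\mathcal F_i$. The forecast affects $u_i$ only through $\ell_i$. Up to a term independent of $\mu_i$, the conditional expected loss is
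$$d(\mu_i,\nu_i)=\sum_n2^{-n}\big(\mu_i(O_{i,n})-\nu_i(O_{i,n})\big)^2.$$

For each $n$, choose one point in every nonempty cell of the partition generated by $O_{i,1},\dots,O_{i,n}$. Let $\mathcal D$ be the countable set of probability measures with rational weights on finitely many chosen points. Then $\inf_{\mu\in\mathcal D}d(\mu,\nu)=0$ for every probability measure $\nu$.

If $d(\mu_i,\nu_i)>0$ with positive probability on $A$, some fixed $\mu\in\mathcal D$ does strictly better on an $\mathcal F_i$-measurable subset of $A$ of positive probability. That is a profitable deviation. Hence $\mu_i$ and $\nu_i$ agree on a generating $\pi$-system, and so are equal, a.s. on $A$.

Lemma A.4(a) now gives $w_j(B)\in S_j$ for every $j$. Therefore $B_i\in\Phi_i$ and $e_i=e_i^*(B)$.

Replacing $B_i$ by $C_i$ on $A$ leaves $t_{i,2}$ unchanged and yields a maximizer of $T_i-C_i$ in every state. So the equilibrium output must maximize $T_i-C_i$ a.s. on $A$. The bounds on $t_{i,2}$ follow from (4).

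(c) Under the hypothesis, $a_i=0$ a.s. both on and off $A$. By (9), $\|y_i\|_\infty\le\frac12\|y_{i-1}\|_\infty$ for every $i$. Hence all bets vanish a.s. ∎

**Proof of Theorem V.1.** Take $B_i=C_i$ and $\hat e_i=s(C_i,\cdot)$. For $i=N,\dots,1$, let $\mu_i$ be the conditional law of $w_i(C)$ given $\mathcal F_i$. By downward induction, it can be chosen with support in the compact set
$$W_i^\circ=\Theta_{-i}\times\prod_{j>i}\mathcal K(W_j^\circ),$$
where $\Theta_{-i}$ is the projection of $\Theta$ on $\mathcal C_{-i}$.

These choices determine the sets $K_i$. Let $\alpha_i$ be the indicator that $K_i$ is not a singleton. The system
$$y_i=\tfrac12\mathbb E_i[y_{i-1}+\alpha_i\mid\mathcal F_i],\qquad i\in I,$$
is a contraction in the essential supremum norm on profiles of $[0,1]$-valued bets. Take its fixed point.

By Lemma A.4(a), $C_i\in\Phi_i$ a.s., so $p_i^*\in K_i$. In the posted-price mode we thus have $q_i=p_i^*$ and $e_i=e_i^*$. Hence $a_i=\alpha_i$ in both modes, and (9) holds. As above, the events $\{y_i>0\}$ agree a.s. with one event $A$. Utilities are essentially bounded, by Lemma A.1 and compactness.

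Now let producer $i$ deviate. Off $A$ it faces the posted price $p_i^*$ and receives $t_{i,2}\le0$, whatever it sends. Its prescribed message maximizes the energy profit and gives $t_{i,2}=0$.

On $A$, its utility is a constant plus three terms, which depend separately on $B_i$, $\mu_i$ and $y_i$. The bid $C_i$ maximizes the first term in every state. The prescribed forecast and bet maximize the conditional expectations of the other two. No deviation is profitable. ∎

**Proof of Theorem V.2.** This is contained in Lemma V.1(a) and (b). ∎

**Proof of Theorem V.3.** Off $A$, the dispatch is supported at $C$ by Lemma V.1(a), and so is optimal. We treat $A$ in three steps.

*Step 1: a closed condition.* For $i<N$, let $H_i$ be the set of triples $(C_i,B_i,w)$, with $w=(B_{-i},S_{i+1},\dots,S_N)\in W_i$, that have the following property. With $e=e^*(B)$, for every $x\in X_i$ there is $B_i'\in\mathcal C_i$ that satisfies (8) and
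$$\big((B_i',B_{-i})_{-(i+1)},\,S_{i+2},\dots,S_N\big)\in S_{i+1}.\tag{10}$$
Let $H_N$ be the set of triples $(C_N,B_N,B_{-N})$ with $e^*(C_N,B_{-N})=e^*(B)$.

The set $H_N$ is closed by continuity. For $i<N$, take a convergent sequence in $H_i$, fix $x$, and choose a witness $B_i'$ for each term. The corresponding points in (10) lie in compact sets that converge in the Hausdorff metric to a compact set. A subsequence of these points therefore converges to a point of the limit set. The witnesses are coordinates of these points, so they converge in $\mathcal C_i$. Conditions (8) and (10) pass to the limit. Thus $H_i$ is closed.

*Step 2: passing to supports.* By Lemma V.1(b), Lemma A.3(c) and the definition of a candidate, $(C_i,B_i,w_i(B))\in H_i$ a.s. on $A$. The forecasts are correct on $A$, so Lemma A.4(b) gives, a.s. on $A$,
$$(C_i,B_i,w)\in H_i\quad\text{for every }w\in S_i\text{ and every }i.\tag{11}$$

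*Step 3: replacing the bids in turn.* Fix a state in $A$ at which (11) and Lemma V.1(b) hold, and fix any $z\in E$. For $k=0,\dots,N-1$ we construct profiles
$$B^{(k)}=(B_1',\dots,B_k',B_{k+1},\dots,B_N)$$
such that
$$e^*(B^{(k)})=e,\qquad w_{k+1}(B^{(k)})\in S_{k+1}.\tag{12}$$
The profile $B^{(0)}=B$ satisfies (12).

Suppose $B^{(k-1)}$ has been constructed and $k<N$. Its $k$th bid is still $B_k$, so (11) applies with $i=k$ and $w=w_k(B^{(k-1)})$. Take the witness $B_k'$ for $x=z_k$. Conditions (8) and (10) give (12) for $B^{(k)}$, together with
$$\nabla B_k'(e_k)\cdot(z_k-e_k)\le\nabla C_k(e_k)\cdot(z_k-e_k).$$

Finally, apply (11) with $i=N$ and $w=w_N(B^{(N-1)})$. It shows that $e$ is optimal for $(B_1',\dots,B_{N-1}',C_N)$. Therefore
$$\begin{aligned}0&\le\sum_{k<N}\nabla B_k'(e_k)\cdot(z_k-e_k)+\nabla C_N(e_N)\cdot(z_N-e_N)\\&\le\sum_{k\in I}\nabla C_k(e_k)\cdot(z_k-e_k).\end{aligned}$$
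Since $z\in E$ was arbitrary and the costs are convex, $e=e^*(C)$. ∎

**Proof of Theorem V.4.** Off $A$, we have $u_i=\max_x[p_i^*(B)\cdot x-C_i(x)]\ge0$. On $A$, Lemma V.1(b) and Lemma A.3(b) give
$$u_i\ge T_i(e_i)-C_i(e_i)\ge T_i(0)\ge0.\qquad∎$$

**Proof of Theorem V.5.** As in [1], this holds by construction: by (A5), the consumers are charged $\sum_it_i$. ∎

**Proof of Theorem V.6.** (a) If $A=\Omega$, the forecasts are point masses by Lemma V.1(b). Then $\Phi_i=\{B_i\}$ for all $i$, contrary to Lemma V.1(c). So $A$ is empty and Lemma V.1(a) applies.

(b) By Theorem V.3, $e=e^*$ a.s., and this dispatch is contested. We first show that
$$p^*(B)=p^*\quad\text{a.s.}\tag{13}$$
By uniqueness, it suffices that $p^*(B)$ support $e$ at $C$. Off $A$ this is Lemma V.1(a). On $A$, Lemma A.3(c) gives $e=e^*(C_i,B_{-i})$ for each $i$. By Lemma A.2(b), any vector that supports $e$ at $(C_i,B_{-i})$ equals $p^*(B)$. So $e_i=s(C_i,p_i^*(B))$ for every $i$, which proves (13).

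Next, $G_j$ is a.s. a compact subset of the image of $\Theta$ under the continuous map $(p^*,e^*)$. In particular, every dispatch occurring in $G_j$ is contested. Consider the following condition on a compact set $G$ and a profile $B'$: some $q$ supports $e^*(B')$ at $B'$ and satisfies $(q,e^*(B'))\in G$. This condition is closed, by Lemma A.1 and compactness. By (13), it holds a.s. for $(G_j,B)$.

Apply Lemma A.4(b) to producer $j$ with $\xi=(G_j,B_j)$. A.s. on $A$, the condition then holds for $G_j$ and every $B'=(B_i',B_{-i})$ with $i\ne j$ and $B_i'\in\Phi_i$. The dispatch $e^*(B')$ is therefore contested, so its supporting vector is $p^*(B')$. Hence, a.s. on $A$,
$$(p^*(B'),e^*(B'))\in\bigcap_{j\ne i}G_j\quad\text{for every }B_i'\in\Phi_i.\tag{14}$$

Thus $K_i\subset Q_i$ on $A$. Inequality (5) follows on $A$ from Lemma A.3(b) and Lemma V.1(b). Off $A$ the markup is zero. If every $Q_i$ is a singleton, Lemma V.1(c) gives $P(A)=0$. ∎

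**Proof of Theorem V.7.** Let $\Theta^j$ be the support of the conditional law of $C$ given $\mathcal F_j$. A.s., it is a compact subset of $\Theta$ that contains $C$, all its elements have $j$th coordinate $C_j$, and its image under $(p^*,e^*)$ is $G_j$. Consequently,
$$\text{every }(q,z)\in\bigcap_{j\ne i}G_j\text{ is competitive for }C_{-i}.\tag{15}$$
Fix such a pair and compare it with $(p^*,e^*)$ by Lemma A.2(b).

(a) If a rival knows $p_i^*$, then $q_i=p_i^*$. If a rival knows $e_i^*$, then $z_i=e_i^*$, so $q=p^*$. If a rival knows $C_i$, then $z_i=s(C_i,q_i)$. The strict monotonicity (7) then applies to producer $i$ too, and forces $z_i=e_i^*$, so again $q=p^*$. Thus every $Q_i$ is a singleton, and Theorems V.3–V.6 apply.

(b) By (5), it suffices to show that $|q_i-p_i^*|\le\delta$. This is immediate if a rival knows $p_i^*$ within $\delta$. In the other case $L=1$ and $z_i=s(\tilde C_i,q_i)$ for some $\tilde C_i$ within distance $\delta$ of $C_i$. If $q_i>p_i^*+\delta$, then $z_i\ge e_i^*$. Lemma A.2(b) forces $z_i=e_i^*$ and then $q=p^*$, a contradiction. The case $q_i<p_i^*-\delta$ is symmetric. ∎

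**Proof of Theorem V.8.** For almost every $\omega'$, the profile $C^r$ lies in $\Theta$ for a dense set of $r$, and hence for all $r\in[0,\Delta]$. So $(p(r),e(r))=(p^*(C^r),e^*(C^r))$ is continuous in $r$.

Comparing total costs at two values of $r$ shows that $e_i(r)$ is nonincreasing. By Lemma A.2(b), $p_i(r)$ is nondecreasing. Lemma A.2(a) then gives
$$g_i(C^\Delta)-g_i(C^r)\ge\big(p_i(\Delta)-p_i(r)\big)e_i(\Delta)\ge0.\tag{16}$$

(a) Off $A$ the markup is zero, and $\rho_i\ge0$. To treat $A$, note that the rivals' bids depend only on $\omega'$. By (13), Theorems V.2–V.3 and Fubini's theorem, for almost every $\omega'$ the pair $(p(r),e(r))$ is competitive for $B_{-i}$ for almost every $r$. By continuity this holds for every $r$.

On the interval $e_i([0,\Delta])$, define the convex function
$$R_B(x)=\min\Big\{\sum_{l\ne i}B_l(z_l):z\in E,\ z_i=x\Big\},$$
and define $R_C$ likewise. By Lemma A.2(a), at $x=e_i(r)$ both minima are attained at $e(r)$, and $-p_i(r)$ is a subgradient of both functions. The functions share a bounded subgradient at every point of the interval, so they differ by a constant.

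On $A$, take $B_i'\in\Phi_i$ and put $B'=(B_i',B_{-i})$. By (14) and (15), the pair $(p^*(B'),e^*(B'))$ is competitive for $C_{-i}$. It also satisfies (1) for producer $i$ with some cost $C_i^r$, because it lies in the image of $\Theta$. So it equals $(p(r),e(r))$. Since $R_B-R_C$ is constant, (16) gives
$$g_i(B')-g_i(B)=g_i(C^r)-g_i(C^\theta)\le\rho_i.$$
By Lemma A.3(b), the markup is $h_i-g_i(B)+t_{i,2}\le\rho_i+\varepsilon$.

(b) Let $U(\theta)$ be producer $i$'s expected utility given $\theta$. Let $\bar e(r)=\mathbb E\,e_i^*(C^r)$, a continuous function. The producer can act as if its shock were $r$, so for almost every pair $(\theta,r)$,
$$U(\theta)\ge U(r)+(r-\theta)\bar e(r).$$
Draw an independent sequence of values from the law of $\theta$. With probability one it is dense, the inequality holds between any two of its terms, and it holds in both directions between each term and almost every $\theta$. Summing along fine partitions taken from this sequence gives, for almost all $\theta$ and $r$,
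$$U(\theta)-U(r)=\int_\theta^r\bar e(v)\,dv.\tag{17}$$
The derivation of (17) does not use the contested condition.

By the envelope theorem, $\frac d{dr}V(C^r)=e_i^*(C^r)$. Hence $U(r)+\mathbb EV(C^r)$ equals a constant $k$ for almost every $r$. The competitive profit is $g_i-V$, so the expected markup given $\theta=r$ is $k-\mathbb Eg_i(C^r)$. This is nonnegative for almost every $r$, and continuity gives $k\ge\mathbb Eg_i(C^\Delta)$. Averaging over $\theta$ proves (b). ∎

**Proof of Corollary V.1.** If every shock is observed by a rival, apply Theorems V.1 and V.7(a). Otherwise some producer $i$ has an exclusive shock.

For $r<\Delta_i$, we claim that $p_i(r)<p_i(\Delta_i)$. Equal prices would give equal outputs for the rivals, and hence for $i$. That contradicts $i$'s interior first-order conditions at the two shocks. Since $e_i(\Delta_i)>0$, inequality (16) gives $\mathbb E\rho_i>0$. By Theorem V.8(b), no mechanism has an efficient equilibrium with zero markup. ∎

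**Proof of Theorem V.9.** (a) Let $C_2(x)=3x+x^2/2$. Let $C_1(x)$ be $x^2/2$ or $x+x^2/2$ with equal probability, observed only by producer 1. In both cases the efficient dispatch is $(1,0)$, which is not contested.

Take an equilibrium satisfying (F1) and (F4). Each type of producer 1 can imitate the other without changing its output, so the two types have the same expected payment. By (F1) for the high-cost type, this payment is at least $3/2$.

Now give producer 1 the low cost at both signals, so that the signal is a private coin. The same strategies form an equilibrium: producer 2 faces the same distribution of messages, and the low-cost type was indifferent between the two behaviors. The supporting price is now $1$, so (F3) requires a payment of $1$. The expected payment is at least $3/2$.

(b) Let $C_2(x)=x^2/2$ and $C_1(x)=\theta x+x^2/2$, with $\theta$ observed only by producer 1. For $n\ge2$, let $\theta$ equal $0$ with probability $1-1/n$, and be uniform on $[0,1]$ otherwise. Then $e_1^*=(1-\theta)/2$. In an equilibrium satisfying (F1) and (F4), equation (17) gives
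$$U(0)\ge\int_0^1\frac{1-v}2\,dv=\frac14.$$

Let $\sigma_1^n$ be the message distribution of type $0$, and let $\sigma_2^n$ be that of producer 2. Then $\sigma_1^n$ is a best reply to $\sigma_2^n$. Also, $\sigma_2^n$ is a best reply to a distribution within total variation $1/n$ of $\sigma_1^n$.

By compactness and continuity, a subsequence converges weakly to a mixed equilibrium for the commonly known costs with $\theta=0$. In it, producer 1 earns at least $1/4$. The efficient dispatch $(1/2,1/2)$ is contested, and (F3) would give producer 1 a profit of $1/8$. ∎

## Appendix C. Example with an Uninformed Producer

Consider a single bus with $N=2$, $x_1=x_2=3$ and $D_0=4$. Let
$$C_1(x)=\theta x+x^2/2,\qquad C_2(x)=x^2/2,$$
where $\theta$ is uniform on $[0,1]$. The efficient dispatch and the clearing price are
$$e_1^*=2-\theta/2,\qquad e_2^*=2+\theta/2,\qquad p^*=2+\theta/2.$$
The structure is contested. Neither producer can meet demand alone, so the Clarke payments are undefined.

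Suppose only producer 1 observes $\theta$. Under the outcome rule of [1], producer 2's output is its own proposal and cannot depend on $\theta$. No strategy profile is then efficient. The same obstacle arises for any $N$ whenever a producer is uncertain of its efficient output.

In our mechanism every equilibrium is efficient. Here $g_1(C^\theta)=6+\theta-\theta^2/8$, so
$$\rho_1=\frac{(1-\theta)(7-\theta)}8,\qquad\mathbb E\rho_1=\frac5{12}.$$
By Theorem V.8, producer 1's expected markup lies in $[5/12,\,5/12+\varepsilon]$. No efficient equilibrium of any mechanism, with nonnegative markups, gives less than $5/12$. By Theorem V.7(b), producer 2's markup is at most $\varepsilon$.

If producer 2 also observes $\theta$, every equilibrium of the same mechanism pays both producers exactly $2+\theta/2$ per unit.
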